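\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf Covariance-kernel collocation methods for Zakai equations,\\
with sharp dimension-free rates for sectorial signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study collocation for Zakai equations with smooth coefficients, taking as the
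kernel the discounted second moment of the solution. For a large enough discount
rate, the drift-implicit scheme is stable in discounted mean square, with constant
one, for every time step and every point set with an invertible interpolation
matrix. This includes degenerate equations with correlated noise. With
volume-sampled points, the spatial error is bounded, up to arbitrarily small
powers, by that of the best linear space of half the dimension.

We then consider uniformly elliptic signals that satisfy a sector condition, such
as reversible ones, observed over a fixed horizon through a fixed number of bounded
sensors with independent noise. For every $\eta>0$ and large $N$, the spatial error
with $N$ points is at most
\[
 \exp\Bigl(-\bigl(\tfrac14-\eta\bigr)\frac{\log N\,\log\log N}{\log\log\log N}\Bigr)
\]
times a polynomial in the signal dimension and in bounds on the data. The constant
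$1/4$ is optimal among methods with values in an $N$-dimensional space chosen
independently of the observations. The kernel and the points are computed offline,
and we do not estimate that cost.
\end{abstract}

\section{Introduction}\label{sec:1}

The subject of this paper is the numerical solution of the Zakai equation
\begin{equation}\label{eq:zakai}
 du(t,x)=L_0u(t,x)dt+\sum_{k=1}^mL_ku(t,x)dW_k(t),\qquad u(0,x)=u_0(x),
\end{equation}
for $t\ge0$ and $x\in\R^d$. Here $W$ is a standard Wiener process in $\R^m$ with
augmented filtration $(\mathcal F_t)$, the differential operator $L_0$ has order
two, and $L_1,\dots,L_m$ have order at most one. Section \ref{sec:2} specifies the
two classes of equations that we treat.

After normalization, $u(t)$ is the conditional density of a $d$-dimensional signal
given an $m$-dimensional observation (see Bain and Crisan \cite{BC}). A finite
system of equations is known to reproduce it only for exceptional models, such as
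those of Bene\v{s} \cite{Ben}. One therefore asks how many equations an
approximation needs. With $N$ unknowns, a grid method of order $s$ has an error
bound of order $N^{-s/d}$, while standard particle methods have order $N^{-1/2}$ in
every dimension. Lototsky et al.~\cite{LMR} used the Wiener chaos expansion to move
the observation-independent work offline. Methods aimed at larger $d$ include
proper orthogonal decomposition (Wang et al.~\cite{WLYZ}), tensor trains (Meng et
al.~\cite{MYZ}), and mean-field approximation under structural assumptions (Zhang
et al.~\cite{ZSCY}).

Nakano \cite{Nak} proposed to apply the meshfree collocation method of Kansa
\cite{Kan}, in which $L_ku$ is replaced by $L_kIu$ and $I$ is kernel interpolation
on a finite set $\Gamma$. The obstacle is the stability of repeated interpolation.
The corrected version of \cite{Nak} withdraws an earlier convergence claim for
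Wendland kernels. It proves instead an estimate that contains the exponential of
row sums of the discrete operators, and leaves open which kernels and points give a
convergent method.

We let the equation determine the kernel. For a discount rate $\lambda>0$, we take
\begin{equation}\label{eq:K}
 K(x,y)=\E\int_0^\infty e^{-2\lambda t}u(t,x)u(t,y)\,dt .
\end{equation}
This (uncentered) covariance is deterministic, so it does not depend on the
observed path. Assuming smooth data and $\lambda$ large enough, we prove the
following for a drift-implicit scheme.
\begin{enumerate}[\rm(a)]
\item Let the time step be arbitrary and let $\Gamma$ have an invertible
interpolation matrix. Then the discounted mean square of each linear functional of
the numerical solution is at most that of the exact solution (Theorem
\ref{thm:stab}). This covers the degenerate equations with correlated noise
considered in \cite{Nak}.
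\item If the $N$ points are drawn by volume sampling, then the spatial error is
bounded by a constant times $N^{1/\ell}w^{1-2/\ell}$ (Theorem \ref{thm:opt}). Here
$w$ is the error of the best linear space of dimension $\lceil N/2\rceil$, and
$\ell\ge3$ is any integer fixed before $\lambda$.
\item Suppose that the signal is uniformly elliptic and sectorial with respect to
its invariant law, that the sensors are bounded, and that the observation noise is
independent of the signal. Then for every $r$ a suitable $\lambda$ gives the error
$O(\sqrt{\Delta t}+N^{-r})$ on $[0,T]$. The constant is polynomial, of a degree
independent of $r$, in $d$ and in bounds on the ellipticity and on eight
derivatives of the data. With $\lambda=\log N$, and bounds on more derivatives, the
spatial rate becomes $e^{-(1/4-\eta)\Lambda(N)}$ for any $\eta>0$ (Theorem
\ref{thm:free}), where
\begin{equation}\label{eq:Lambda}
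 \Lambda(N)=\frac{\log N\,\log\log N}{\log\log\log N}.
\end{equation}
\item In this class, no method with values in an $N$-dimensional space chosen
independently of $W$ achieves a constant larger than $1/4$ (Theorem
\ref{thm:lower}).
\end{enumerate}
Thus, for signals as in (c) whose data have bounds polynomial in $d$, a linear
filter with $(d/\varepsilon)^{o(1)}$ states reaches accuracy $\varepsilon$. No
sparsity, product structure, or weak coupling of the coordinates is assumed.

These results count collocation points, and hence online memory and work per step.
We do not estimate the offline cost of evaluating $K$ and drawing $\Gamma$. In (c),
the number $m$, the bound on the sensors, the sector constant and $T$ are fixed,
and the constants grow very rapidly with them and with $r$. The data bounds include
a norm of the initial density relative to the invariant law. This norm equals one
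for a stationary signal, but it can be exponential in $d$ otherwise. Finally, we do
not restore the withdrawn claim about Wendland kernels.

\paragraph{Relation to earlier work.}
Hangelbroek et al.~\cite{HRW} prove spectral stability of kernel differentiation
matrices on the sphere for operators that commute with the Laplacian. Cialenco et
al.~\cite{CFY} use covariance kernels of Gaussian fields in collocation for
stochastic equations. The kernel \eqref{eq:K} is a reachability Gramian in the
sense of Benner and Damm \cite{BD}, and it is a familiar idea in model reduction
that a reduced system can inherit a Lyapunov inequality. Error bounds in terms of
Gramians or Hankel operators are given by Becker and Hartmann \cite{BH} and by
Redmann and Pontes Duff \cite{RP}. In (a) and (b) we obtain stability and
near-optimality for point collocation, with as many points as unknowns.

Low-rank approximability of Gramians is studied by Benner and Breiten \cite{BB} for
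noise operators of low rank, and by Jarlebring et al.~\cite[Theorem 2.4]{JMPR}
through a Neumann series and exponential sums. Our proof of (c) starts from the
corresponding series and combines it with the $\ell^p$-summability argument of
Cohen et al.~\cite{CDS}. We are not aware of an earlier dimension-free
superalgebraic rate for Zakai equations, or of a matching lower bound. The proof of
(b) uses known estimates for volume sampling \cite{BBC,GS} and an inequality of
Kato \cite{Kat71}.

Section \ref{sec:2} collects facts on Zakai equations and on interpolation with
$K$. Section \ref{sec:3} describes the method and proves (a) and (b). Sections
\ref{sec:4} and \ref{sec:5} prove (c) and (d), respectively.

\section{Preliminaries}\label{sec:2}

\subsection{Notation}

Let $\mu(dx)=e^{-U(x)}dx$ with $U$ smooth. For an integer $j\ge0$, let $H^j$ be the
Sobolev space with inner product
\[
 (f,g)_j=\sum_{|\alpha|_1\le j}\int_{\R^d}D^\alpha f\,D^\alpha g\,d\mu
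\]
and norm $\|\cdot\|_j$, where $|\alpha|_1$ is the order of the multi-index
$\alpha$. We omit the index $j=0$. The space $C_0^\infty$ is dense in $H^j$, and
point evaluations are bounded on $H^j$ if $j>d/2$. We write $C_b^\infty$ for the
smooth functions that are bounded together with each of their derivatives.

For processes with values in a Hilbert space we set
\[
 \ip fg=\E\int_0^\infty(f(t),g(t))\,dt,\qquad \tn f^2=\ip ff,
\]
and we write $\tn f_j$ if the space is $H^j$. Distances from subspaces are taken in
$H^0$. Symmetric matrices are ordered as quadratic forms. The letter $c$ denotes
constants that depend only on $m$ and on the integer $\ell$ introduced below. The
dependence of constants $C$ is stated where it matters.

\subsection{Zakai equations}

The first class of equations is that of \cite{Nak}.

\begin{assum}\label{as:deg}
We have $U=0$ and
\[
 L_0f=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}f)+\sum_i\partial_i(b_if),\qquad
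 L_kf=\beta_kf+\sum_i\partial_i(\gamma_{ik}f),\quad k\ge1.
\]
All coefficients are in $C_b^\infty$, and $a-\gamma\gamma\tr\ge0$. The function
$u_0\ne0$ belongs to every $H^j$.
\end{assum}

In the second class, $u$ is a density with respect to an invariant law of the
signal.

\begin{assum}\label{as:sec}
The measure $\mu$ is a probability measure, and
\[
 L_0f=e^{U}\operatorname{div}(e^{-U}G\nabla f),\qquad L_kf=\beta_kf,\quad k\ge1.
\]
\begin{enumerate}[\rm(i)]
\item The entries of $D^2U$, $G$ and $\beta$ are in $C_b^\infty$, the symmetric
part of $G$ is uniformly positive definite, and $u_0\ne0$ belongs to every $H^j$.
\item There are $\bar\beta,\kappa\ge1$ such that $|\beta_k|\le\bar\beta$ for all
$k$ and
\[
 |\zeta\tr G(x)\xi|\le\kappa\,(\xi\tr G(x)\xi)^{1/2}(\zeta\tr G(x)\zeta)^{1/2},
 \qquad x,\xi,\zeta\in\R^d .
\]
\end{enumerate}
\end{assum}

Here the signal is generated by the adjoint of $L_0$ in $H^0$. It is reversible if
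$G$ is symmetric, and then $\kappa=1$. If $G$ is the identity plus an antisymmetric
matrix, then $\kappa$ depends only on the operator norm of that matrix.

Under Assumption \ref{as:sec}, let $R_j$ be the smallest number such that
$R_j\ge\max\{2,d,\|u_0\|_j\}$, that $\xi\tr G\xi\ge|\xi|^2/R_j$ for all $\xi$, and
that all partial derivatives of orders $0,\dots,j$ of the entries of $D^2U$, $G$
and $\beta$ are bounded by $R_j$.

For $\lambda>0$ we put
\[
 v(t)=e^{-\lambda t}u(t),\qquad \cL_0=L_0-\lambda,\qquad \cL_k=L_k\quad(k\ge1).
\]
Then $v$ solves \eqref{eq:zakai} with $\cL_k$ in place of $L_k$, and it defines the
same normalized filter as $u$.

\begin{lem}\label{lem:reg}
Suppose that Assumption \ref{as:deg} or \ref{as:sec} holds. Then each $L_k$ is
bounded from $H^{j+2}$ to $H^j$, and \eqref{eq:zakai} has a unique solution with
continuous paths and locally bounded second moments in every $H^j$.

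Let $\ell\ge3$ be an integer and $\nu=2\ell+\lfloor d/2\rfloor+1$. There is
$\lambda_*$ such that for each $\lambda\ge\lambda_*$ we have $\tn v_\nu<\infty$
and, for some $M\ge2$,
\begin{gather}
 2(\cL_0f,f)+\sum_{k=1}^m\|\cL_kf\|^2\le-2\|f\|^2,\qquad f\in H^2,\label{eq:diss}\\
 \|u_0\|_2+\tn v_{2\ell}\le M,\qquad
 \|\cL_kf\|_j\le M\|f\|_{j+2}\quad(k\ge0,\ j\le2\ell-2),\label{eq:M}\\
 \|\cL_kf\|\le M\|f\|^{1-1/\ell}\|f\|_\ell^{1/\ell}\quad(k\ge1).\label{eq:interp}
\end{gather}
Under Assumption \ref{as:sec} one can take $\lambda_*=1+m\bar\beta^2/2$ and
$M=\lambda R_{2\ell}^c$.
\end{lem}

\begin{proof}
Under Assumption \ref{as:deg}, Gerencs\'er et al.~\cite[Theorem 2.1]{GGK} give
existence, uniqueness, and the bound
$\E\sup_{t\le1}\|u(t)\|_j^2\le C_j\|u_0\|_j^2$ for every $j$. Restarting at integer
times shows that $\E\|u(t)\|_j^2$ grows at most exponentially. Integration by parts
and $a\ge\gamma\gamma\tr$ give
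$2(L_0f,f)+\sum_{k\ge1}\|L_kf\|^2\le C\|f\|^2$. Finally, \eqref{eq:interp} follows
from the interpolation inequality for $\|f\|_1$.

Now let Assumption \ref{as:sec} hold. We denote by $P_j$ powers of $R_{j+1}$ whose
exponents depend only on $j$ and $m$. The adjoint of $\partial_i$ in $H^0$ is
$\partial_i^*=-\partial_i+\partial_iU$, and
$L_0=-\sum_{i,l}\partial_i^*G_{il}\partial_l$. For $f\in C_0^\infty$,
\[
 \|\partial_i^*f\|^2=\|\partial_if\|^2+(f\partial_i^2U,f).
\]
The commutator $[D^\alpha,\partial_i^*]$ has order $|\alpha|_1-1$, and its
coefficients involve only derivatives of $U$ of order at least two. Hence
$\|L_kf\|_j\le P_j\|f\|_{j+2}$. Moreover,
\[
 (D^\alpha L_0f,D^\alpha f)
 =-\sum_{i,l}(D^\alpha(G_{il}\partial_lf),\partial_iD^\alpha f)
  -\sum_{i,l}([D^\alpha,\partial_i^*]G_{il}\partial_lf,D^\alpha f).
\]
Leibniz's rule, ellipticity and Young's inequality yield
\begin{equation}\label{eq:garding}
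 2(L_0f,f)_j+\sum_{k=1}^m\|L_kf\|_j^2\le-R_0^{-1}\|f\|_{j+1}^2+P_j\|f\|_j^2,
 \qquad f\in H^{j+2}.
\end{equation}

We realize $-L_0$ through the closed form $\int\nabla g\tr G\nabla f\,d\mu$ on
$H^1$. By (ii), it is m-sectorial with vertex zero and semi-angle at most
$\arctan\kappa$. By \cite[Theorem IX.1.24]{Kat}, the semigroup $S_z=e^{zL_0}$ is
holomorphic on the complexification of $H^0$, with
\begin{equation}\label{eq:sector}
 \|S_z\|\le1,\qquad|\arg z|<\pi/2-\arctan\kappa .
\end{equation}

We next identify the domains of the powers of $L_0$. Since
$|(g,f)_{j+1}|\le C\|g\|_j\|f\|_{j+2}$, inequality \eqref{eq:garding} with index
$j+1$ and density give $\|f\|_{j+2}\le C(\|L_0f\|_j+\|f\|_{j+1})$ on $H^{j+2}$.
Suppose that $f\in H^{j+1}$ and $L_0f\in H^j$. By interior elliptic regularity, the
last bound applies to $\chi(\cdot/n)f$, where $\chi\in C_0^\infty$ equals one near
the origin. As $\nabla U$ grows at most linearly, $[L_0,\chi(\cdot/n)]$ is bounded
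from $H^{j+1}$ to $H^j$ uniformly in $n$. Thus $f\in H^{j+2}$, and by induction the
domain of $L_0^j$ is $H^{2j}$.

Consequently $S_t$ is a contraction semigroup on $H^{2j}$ for an equivalent Hilbert
norm, and $L_1,\dots,L_m$ are bounded there. The standard theory of mild solutions
\cite{DZ} gives the asserted solution.

Since $(L_0f,f)\le0$, inequality \eqref{eq:diss} holds for
$\lambda\ge1+m\bar\beta^2/2$. It\^o's formula with \eqref{eq:diss} and
\eqref{eq:garding} gives
\[
 2\tn v^2\le\|u_0\|^2,\qquad
 R_0^{-1}\tn v_{j+1}^2\le\|u_0\|_j^2+P_j\tn v_j^2 .
\]
By induction, all $\tn v_j$ are finite and $\tn v_{2\ell}\le R_{2\ell}^c$. Lastly,
\eqref{eq:interp} holds because $|\beta_k|\le R_0$.
\end{proof}

Until the end of Section \ref{sec:3}, the quantities $\ell$, $\nu$,
$\lambda\ge\lambda_*$ and $M$ are as in Lemma \ref{lem:reg}.

\subsection{Kernel-based interpolation}

The kernel \eqref{eq:K} is $K(x,y)=\ip{v(\cdot,x)}{v(\cdot,y)}$. It is continuous
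and positive semidefinite, and $K(\cdot,y)\in H^\nu$. Its integral operator on
$H^0$ has the quadratic form $g\mapsto\tn{(v,g)}^2$ and the trace $\tn v^2$. If
$\sigma_1\ge\sigma_2\ge\cdots$ are its eigenvalues, then
\begin{equation}\label{eq:width}
 w_N^2:=\sum_{j>N}\sigma_j
 =\min_{\dim F\le N}\E\int_0^\infty\dist(v(t),F)^2dt,
\end{equation}
where $F$ ranges over subspaces of $H^0$.

For $\Gamma=(x_1,\dots,x_N)$ put $A=A(\Gamma)=\{K(x_i,x_j)\}$. We call $\Gamma$
admissible if $A$ is invertible. This fails only if one of the processes
$v(\cdot,x_j)$ is a linear combination of the others. For admissible $\Gamma$, the
interpolant and the cardinal functions $Q_j$ are given by
\[
 If=\sum_{j=1}^N(A^{-1}f|_\Gamma)_jK(\cdot,x_j)=\sum_{j=1}^Nf(x_j)Q_j .
\]
Let $\Pi$ be the orthogonal projection in $L^2(dt\times\mathbb P)$ onto the span of
the $v(\cdot,x_j)$. If $\phi$ is a bounded linear functional on $H^\nu$, then
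$\phi(K(\cdot,x_j))=\ip{\phi(v)}{v(\cdot,x_j)}$. The normal equations therefore
give
\begin{equation}\label{eq:proj}
 \phi(Iv)=\Pi\,\phi(v).
\end{equation}

Put $Z_N=\int\det A(\Gamma)\,\mu^{\otimes N}(d\Gamma)$. \emph{Volume sampling}
draws $\Gamma$, independently of $W$, from the law
$Z_N^{-1}\det A(\Gamma)\mu^{\otimes N}(d\Gamma)$. We write $\E_\Gamma$ for the
corresponding expectation. If $Z_N=0$, we draw only $N'$ points, where $N'$ is the
largest integer with $Z_{N'}>0$. The first bound below is known; see \cite{GS,BBC}.

\begin{lem}\label{lem:vs}
Under volume sampling, for every continuous $g\in H^0$,
\[
 \E_\Gamma\tn{v-Iv}^2\le2w_{\lceil N/2\rceil}^2,\qquad
 \E_\Gamma\|Ig\|^2\le N^2\|g\|^2 .
\]
\end{lem}

\begin{proof}
Suppose that $Z_N>0$. Mercer's expansion and the Cauchy--Binet formula give
$Z_N=N!\,\mathsf e_N$, where $\mathsf e_N$ is the $N$-th elementary symmetric
function of the $\sigma_j$. By \eqref{eq:proj},
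$\tn{(v-Iv)(\cdot,x)}^2=\det A(\Gamma,x)/\det A(\Gamma)$. Hence
\[
 \E_\Gamma\tn{v-Iv}^2=Z_{N+1}/Z_N=(N+1)\mathsf e_{N+1}/\mathsf e_N .
\]
A set of $N+1$ indices contains at least $N+1-n$ indices greater than $n$, so
$(N+1-n)\mathsf e_{N+1}\le w_n^2\mathsf e_N$. The choice $n=\lceil N/2\rceil$
proves the first bound.

Let $Y_j$ be the span of the $v(\cdot,x_i)$ with $i\ne j$. Since
$\Pi v(\cdot,x)=\sum_iQ_i(x)v(\cdot,x_i)$, the distance in
$L^2(dt\times\mathbb P)$ from $v(\cdot,x)$ to $Y_j$ is at least $|Q_j(x)|$ times
the distance from $v(\cdot,x_j)$ to $Y_j$. In terms of Gram determinants,
\[
 Q_j(x)^2\det A(\Gamma)\le\det A(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_N).
\]
Multiplying by $g(x_j)^2$ and integrating in all $N+1$ variables, we obtain
$\E_\Gamma[g(x_j)^2\|Q_j\|^2]\le\|g\|^2$. The second bound follows from the
triangle inequality.

If $Z_N=0$, the same computations apply with $N'$ in place of $N$, and the first
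expectation vanishes.
\end{proof}

\section{A stable collocation method for Zakai equations}\label{sec:3}

Let $\Gamma$ be admissible, let $t_i=i\Delta t$, and put
$\Delta W_k(t_i)=W_k(t_i)-W_k(t_{i-1})$. Define
\[
 A_k=\{(\cL_kK(\cdot,x_l))(x_j)\}_{j,l},\qquad B_k=A_kA^{-1},\qquad k=0,\dots,m.
\]
The nodal vectors $V_i\in\R^N$ are computed from
\begin{equation}\label{eq:scheme}
\begin{aligned}
 (1-\Delta tB_0)V_0&=u_0|_\Gamma,\\
 (1-\Delta tB_0)V_i&=V_{i-1}+\sum_{k=1}^mB_kV_{i-1}\Delta W_k(t_i),\qquad i\ge1 .
\end{aligned}
\end{equation}
Once the matrices are stored, a step costs $O(mN^2)$ operations, whatever $d$ is.
We set $v_i^h=\sum_jV_{i,j}Q_j$ and $u^h(t_i)=e^{\lambda t_i}v_i^h$. Note that
$B_kV_i$ is the nodal vector of $I\cL_kv_i^h$. A sequence such as $v^h=(v_i^h)$ is
identified with the process that equals its $i$-th term on $[t_i,t_{i+1})$.

\begin{thm}\label{thm:stab}
Suppose that Assumption \ref{as:deg} or \ref{as:sec} holds and that
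$\lambda\ge\lambda_*$. For every admissible $\Gamma$ and every $\Delta t>0$, the
scheme \eqref{eq:scheme} is uniquely solvable, and
\[
 \tn{Dv^h}\le\tn{Dv}
\]
for every bounded linear map $D$ from $H^\nu$ into a Hilbert space.
\end{thm}

For example, $D$ may be the identity of $H^\nu$ or evaluation at any point of
$\R^d$. We measure the error by
\[
 \mathcal E^2=\sup_{i\ge0}\E\|v(t_i)-v_i^h\|^2+\tn{v-v^h}^2 .
\]

\begin{thm}\label{thm:opt}
Suppose that Assumption \ref{as:deg} or \ref{as:sec} holds, and let $\ell\ge3$,
$\lambda\ge\lambda_*$ and $M$ be as in Lemma \ref{lem:reg}. If $\Delta t\le1$ and
the $N$ points are drawn by volume sampling, then
\[
 \E_\Gamma\mathcal E^2\le
 M^c\bigl(\Delta t+N^{2/\ell}\,w_{\lceil N/2\rceil}^{\,2-4/\ell}\bigr).
\]
\end{thm}

By \eqref{eq:width}, any approximation $\tilde v$ with values in a fixed space of
dimension $n$ satisfies $\tn{v-\tilde v}\ge w_n$. So the theorem compares
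\eqref{eq:scheme}, equation by equation, with all Galerkin methods and with
collocation by any other kernel. It has the following consequence for degenerate
equations.

\begin{cor}\label{cor:deg}
Suppose that Assumption \ref{as:deg} holds and that $|x|^ju_0\in H^0$ for all $j$.
For every $r>0$ and every sufficiently large $\lambda$, volume sampling gives
$\E_\Gamma\mathcal E^2\le C(\Delta t+N^{-2r})$, with $C$ independent of $N$ and of
$\Delta t\le1$.
\end{cor}

\begin{rem}
Evaluating $K$ need not involve solving \eqref{eq:zakai}. Under Assumption
\ref{as:sec} with $u_0$ bounded, the Feynman--Kac formula for second moments reads
\[
 K(x,y)=\E\int_0^\infty u_0(X_t)u_0(Y_t)
 \exp\Bigl(-2\lambda t+\int_0^t\beta(X_s)\tr\beta(Y_s)\,ds\Bigr)dt,
\]
where $X$ and $Y$ are independent diffusions generated by $L_0$ and started at $x$
and $y$. We do not use this formula below.
\end{rem}

The proofs of both theorems rest on one identity.

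\begin{lem}\label{lem:lyap}
If $D$ is a bounded linear map from $H^{\nu-2}$ into a Hilbert space, then
\begin{equation}\label{eq:lyap}
 \|Du_0\|^2+\sum_{k=1}^m\tn{D\cL_kv}^2=-2\ip{Dv}{D\cL_0v}.
\end{equation}
\end{lem}

\begin{proof}
By It\^o's formula,
\[
 \E\|Dv(t)\|^2=\|Du_0\|^2
 +\E\int_0^t\Bigl(2(Dv,D\cL_0v)+\sum_{k=1}^m\|D\cL_kv\|^2\Bigr)ds .
\]
Since $\tn v_\nu<\infty$, the right-hand side converges as $t\to\infty$ and the
left-hand side is integrable in $t$. The limit is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Write $y=u_0|_\Gamma$, and apply \eqref{eq:lyap} to the functional
$\phi(f)=\xi\tr f|_\Gamma$ with $\xi\in\R^N$. We have
$\ip{\phi(\cL_kv)}{v(\cdot,x_l)}=(A_k\tr\xi)_l$. Hence
$\ip{\phi(v)}{\phi(\cL_0v)}=\xi\tr A_0\xi$ and
\[
 \tn{\phi(\cL_kv)}^2\ge\tn{\Pi\phi(\cL_kv)}^2=\xi\tr A_kA^{-1}A_k\tr\xi .
\]
It follows that
\[
 B_0A+AB_0\tr+\sum_{k=1}^mB_kAB_k\tr+yy\tr\le0 .
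\]
With $P=1-\Delta tB_0$, this implies
\begin{equation}\label{eq:PAP}
 PAP\tr\ge A+\Delta t\sum_{k=1}^mB_kAB_k\tr+\Delta t\,yy\tr .
\end{equation}
In particular, $P$ is invertible.

Put $\Sigma_n=\Delta t\sum_{i<n}\E[V_iV_i\tr]$. By \eqref{eq:scheme} and the
independence of the increments,
\[
 P\Sigma_{n+1}P\tr=\Sigma_n+\Delta t\sum_{k=1}^mB_k\Sigma_nB_k\tr+\Delta t\,yy\tr .
\]
Since $\Sigma_0=0$, comparison with \eqref{eq:PAP} gives $\Sigma_n\le A$ for all
$n$ by induction.

Now let $\phi$ be any bounded linear functional on $H^\nu$, and put
$\xi_j=\phi(Q_j)$. By \eqref{eq:proj},
\[
 \tn{\phi(v^h)}^2=\lim_{n\to\infty}\xi\tr\Sigma_n\xi\le\xi\tr A\xi
 =\tn{\phi(Iv)}^2\le\tn{\phi(v)}^2 .
\]
Summing over the coordinates of $D$ in an orthonormal basis completes the proof.
\end{proof}

The consistency error of the scheme is measured by
\[
 \rho^2=\|(1-I)u_0\|^2+\sum_{k=0}^m\tn{(1-I)\cL_kv}^2 .
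\]
Lemma \ref{lem:vs} makes $(1-I)v$ small, but says nothing of the kind about the
terms of $\rho$. The next lemma bridges this gap. Put
$\rho_j=\tn{(1-I)\cL_0^jv}$ for $0\le j\le\ell$.

\begin{lem}\label{lem:res}
For every admissible $\Gamma$, we have
$\rho^2\le\rho_0^2+2^\ell\rho_0^{2-2/\ell}\rho_\ell^{2/\ell}$.
\end{lem}

\begin{proof}
Identity \eqref{eq:lyap} with $D=1-I$ gives
$\rho^2\le2\rho_0\rho_1+\rho_1^2\le\rho_0^2+2\rho_1^2$.

To bound $\rho_1$, we observe that by \eqref{eq:lyap} the map $D\mapsto D\cL_0$ is
dissipative for the seminorm $\tn{Dv}$, and we derive Kato's inequality
\cite{Kat71} for it. Let $1\le j<\ell$ and $\tau>0$, and put
$X_i=\tau^i(1-I)\cL_0^{j-1+i}v$ for $i=0,1,2$. The map
$D=(1-I)\cL_0^{j-1}(1+\tau\cL_0)$ is bounded from $H^{\nu-2}$ to $H^0$, because
$\nu-2\ell>d/2$. So \eqref{eq:lyap} gives $\ip{X_0+X_1}{X_1+X_2}\le0$. Since
\[
 0\le\tn{X_0+X_1+X_2}^2
 =\tn{X_0}^2-\tn{X_1}^2+\tn{X_2}^2+2\ip{X_0+X_1}{X_1+X_2},
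\]
we get $\rho_j^2\le\tau^{-2}\rho_{j-1}^2+\tau^2\rho_{j+1}^2$. Optimizing in $\tau$
yields $\rho_j^2\le2\rho_{j-1}\rho_{j+1}$.

If $\rho_1=0$, we are done. Otherwise all $\rho_j$ are positive and the sequence
$2^{j(j-1)/2}\rho_j$ is log-convex. Hence
$\rho_1^2\le2^{\ell-1}\rho_0^{2-2/\ell}\rho_\ell^{2/\ell}$.
\end{proof}

\begin{lem}\label{lem:err}
For every admissible $\Gamma$ and $\Delta t\le1$, we have
$\mathcal E^2\le M^c(\Delta t+\rho^2+\rho^{2\ell/(\ell+1)})$.
\end{lem}

\begin{proof}
Put $e_i=v(t_i)-v_i^h$ and $r_{k,i}=(1-I)\cL_kv_i^h$. Theorem \ref{thm:stab} gives
$\tn{r_k}\le\rho$ and $\tn{v^h}_\ell\le M$. For $s,s'\in[t_{i-1},t_i]$, the
Cauchy--Schwarz inequality, It\^o's isometry and \eqref{eq:M} give
\begin{equation}\label{eq:time}
 \E\|v(s)-v(s')\|_{2\ell-2}^2\le M^c\,\E\int_{t_{i-1}}^{t_i}\|v(t)\|_{2\ell}^2dt .
\end{equation}
In particular,
\begin{equation}\label{eq:ebound}
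 \tn e_\ell\le M^c,\qquad\tn{v-v^h}\le\tn e+M^c\sqrt{\Delta t}.
\end{equation}

Subtracting the scheme from the equation, we find for $i\ge1$ that
\begin{equation}\label{eq:erreq}
 e_i-\Delta t(\cL_0e_i+f_i)
 =e_{i-1}+\sum_{k=1}^m\int_{t_{i-1}}^{t_i}(\cL_ke_{i-1}+g_k(s))\,dW_k(s),
\end{equation}
where, for $s\in[t_{i-1},t_i)$,
\[
 f_i=r_{0,i}+\frac1{\Delta t}\int_{t_{i-1}}^{t_i}\cL_0(v(t)-v(t_i))\,dt,\qquad
 g_k(s)=r_{k,i-1}+\cL_k(v(s)-v(t_{i-1})).
\]
For $i=0$, the left-hand side of \eqref{eq:erreq} equals $(1-I)u_0$ if we set
$f_0=r_{0,0}-\cL_0u_0$. Let $\bar g_k(s)=\E[g_k(s)\mid\mathcal F_{t_{i-1}}]$; the
conditioning removes the stochastic integral from $v(s)-v(t_{i-1})$. By
\eqref{eq:M} and \eqref{eq:time},
\[
 \tn f^2+\sum_{k=1}^m\tn{g_k}^2\le M^c(\rho^2+\Delta t),\qquad
 \tn{\bar g_k}\le\rho+\Delta t\tn{\cL_k\cL_0v}\le\rho+M^3\Delta t .
\]

We take second moments in \eqref{eq:erreq} and discard the term
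$(\Delta t)^2\|\cL_0e_i+f_i\|^2$ on the left. This gives
\begin{align*}
 \E\|e_i\|^2&\le\E\|e_{i-1}\|^2+2\Delta t\,\E(e_i,\cL_0e_i+f_i)\\
 &\quad+\sum_{k=1}^m\E\int_{t_{i-1}}^{t_i}
 \bigl(\|\cL_ke_{i-1}\|^2+2(\cL_ke_{i-1},\bar g_k)+\|g_k\|^2\bigr)ds,
\end{align*}
and likewise $\|e_0\|^2\le\rho^2+2\Delta t(e_0,\cL_0e_0+f_0)$. Summing over $i$, and
using \eqref{eq:diss} together with $2(e_i,f_i)\le\|e_i\|^2+\|f_i\|^2$, we obtain
\[
 \sup_i\E\|e_i\|^2+\tn e^2
 \le M^c(\rho^2+\Delta t)+4(\rho+M^3\Delta t)\sum_{k=1}^m\tn{\cL_ke}.
\]
By \eqref{eq:interp}, H\"older's inequality and \eqref{eq:ebound}, the last term is
at most $M^c\rho\tn e^{1-1/\ell}+M^c\Delta t$. Young's inequality gives
\[
 M^c\rho\tn e^{1-1/\ell}\le\tfrac12\tn e^2+M^c\rho^{2\ell/(\ell+1)} .
\]
Since $\tn e$ is finite, the first term can be absorbed, and the lemma follows from
\eqref{eq:ebound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
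Write $w=w_{\lceil N/2\rceil}$, and note that $w\le M$. By Lemma \ref{lem:vs} and
Fubini's theorem,
\[
 \E_\Gamma\rho_0^2\le2w^2,\qquad
 \E_\Gamma\rho_\ell^2\le(N+1)^2\tn{\cL_0^\ell v}^2\le M^cN^2 .
\]
Lemma \ref{lem:res} and H\"older's inequality give
$\E_\Gamma\rho^2\le M^cN^{2/\ell}w^{2-2/\ell}$. Jensen's inequality then gives
$\E_\Gamma\rho^{2\ell/(\ell+1)}\le M^cN^{2/\ell}w^{2-4/(\ell+1)}$. Both exponents
of $w$ are at least $2-4/\ell$, so Lemma \ref{lem:err} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deg}]
Fix an integer $j\ge1$, and let
$\varphi=((1+|x|^2)/(1+\epsilon|x|^2))^{j/2}$ with $0<\epsilon\le1$. The operators
$\varphi L_k\varphi^{-1}$ have the same principal parts as the $L_k$, and their
coefficients are bounded in $C_b^\infty$ uniformly in $\epsilon$. The energy
inequality in the proof of Lemma \ref{lem:reg} thus gives
$\E\|\varphi u(t)\|^2\le Ce^{Ct}$ uniformly in $\epsilon$. Letting $\epsilon\to0$,
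we find that $\tn{\,|x|^jv}+\tn v_j<\infty$ for large $\lambda$.

Piecewise polynomials of degree less than $j$ on a mesh of size $1/n$ in $[-n,n]^d$
form a space of dimension $O(n^{2d})$. They approximate $v$ with error $O(n^{-j})$,
so $w_N=O(N^{-j/(2d)})$. It remains to apply Theorem \ref{thm:opt} with $\ell=4$
and $j\ge d(4r+1)$.
\end{proof}

\section{Dimension-free convergence rates}\label{sec:4}

In this section Assumption \ref{as:sec} is in force. For $T>0$ we put
\[
 \mathrm{err}_T=\max_{t_i\le T}
 \bigl(\E_\Gamma\E\|u(t_i)-u^h(t_i)\|^2\bigr)^{1/2}.
\]

\begin{thm}\label{thm:free}
Suppose that Assumption \ref{as:sec} holds, that $\Delta t\le1$, and that the $N$
points are drawn by volume sampling.
\begin{enumerate}[\rm(i)]
\item For every $r>0$ there are $\lambda$ and $C$, depending only on
$r,m,\bar\beta,\kappa,T$, such that
\[
 \mathrm{err}_T\le CR_8^c\bigl(\sqrt{\Delta t}+N^{-r}\bigr),\qquad N\ge1 .
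\]
Here $c$ depends only on $m$.
\item For every integer $\ell\ge5$ there is $N_0$, depending only on
$\ell,m,\bar\beta,\kappa,T$, such that the choice $\lambda=\log N$ gives
\[
 \mathrm{err}_T\le R_{2\ell}^c
 \bigl(N^{T+1}\sqrt{\Delta t}+e^{-(1/4-1/\ell)\Lambda(N)}\bigr),\qquad N\ge N_0 .
\]
Here $c$ depends only on $\ell$ and $m$.
\end{enumerate}
\end{thm}

By (i), accuracy $\varepsilon$ needs only
$\lceil(2CR_8^c/\varepsilon)^{1/r}\rceil$ points once $\Delta t$ is small enough,
and $r$ is arbitrary.

\begin{rem}
The bounds carry over to the normalized filter. Let $u_0$ be a probability density
with respect to $\mu$, and let $|\varphi|\le1$. The filter is
$(u(t),\varphi)/(u(t),1)$, and the physical law of the observations has density
$(u(t),1)$ on $\mathcal F_t$ (see \cite{BC}). At $t=t_i$ we approximate the filter
by $(v_i^h,\varphi)/(v_i^h,1)$, truncated to $[-1,1]$ and set to zero if the
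denominator vanishes. This is a truncated ratio of two fixed linear forms in $V_i$.

Put $\delta=\|u(t_i)-u^h(t_i)\|/(u(t_i),1)$. Treating the cases $\delta<1/2$ and
$\delta\ge1/2$ separately, we see that the error is at most $4\delta$. Its mean
under the physical law is therefore at most $4\,\mathrm{err}_T$.
\end{rem}

Iterating the mild form of \eqref{eq:zakai} gives the Wiener chaos expansion of $u$
(cf.~\cite{LMR}). It converges in mean square because $L_1,\dots,L_m$ are bounded.
By It\^o's isometry, for $g\in H^0$,
\begin{equation}\label{eq:chaos}
 \E(u(t),g)^2=\sum_{n\ge0}\ \sum_{k_1,\dots,k_n=1}^m\int
 (S_{s_n}L_{k_n}\cdots S_{s_1}L_{k_1}S_{s_0}u_0,g)^2\,ds_1\cdots ds_n ,
\end{equation}
where $s_0=t-s_1-\dots-s_n$ and the integral is over the set on which all $s_j$ are
positive. The next lemma involves neither $d$ nor any derivative of the data.

\begin{lem}\label{lem:width}
There is $C_0\ge2$, depending only on $\kappa$, with the following property. If
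$r\ge1$ and
\[
 \lambda\ge\lambda(r):=\bar\beta^2(C_0mr^2)^{2r+1},
\]
then $w_N\le\|u_0\|(N+1)^{-r}$ for all $N$.
\end{lem}

\begin{proof}
For $j\in\mathbb Z$ and $i\ge0$, let $\phi_{j,i}$ be the $L^2$-normalized Legendre
polynomial of degree $i$ on $[2^j,2^{j+1}]$, extended by zero. These functions form
an orthonormal basis of $L^2(0,\infty)$. Put
\[
 F_{j,i}=\int_0^\infty e^{-s}S_{s/\lambda}\,\phi_{j,i}(s)\,ds .
\]
Choose an ellipse with foci $1$ and $2$ that lies in the sector \eqref{eq:sector}
and in $\{\operatorname{Re}z>1/2\}$. Its Bernstein parameter $\varrho>1$ depends
only on $\kappa$. For unit vectors $f$ and $g$, the function
$e^{-z}(S_{z/\lambda}f,g)$ is holomorphic and bounded by $\exp(-2^{j-1})$ inside
the ellipse dilated by $2^j$. By Bernstein's theorem \cite[Theorem 8.2]{Tre}, it
differs on $[2^j,2^{j+1}]$ from a polynomial of degree less than $i$ by at most
$C\exp(-2^{j-1})\varrho^{-i}$. Such a polynomial is orthogonal to $\phi_{j,i}$, so
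\[
 \|F_{j,i}\|\le C2^{j/2}\exp(-2^{j-1})\varrho^{-i}\le C2^{-|j|/2}\varrho^{-i},
\]
with $C$ depending only on $\kappa$. Summing the geometric series, we find
$C_\kappa\ge1$ such that
\begin{equation}\label{eq:lp}
 \sum_{j,i}\|F_{j,i}\|^p\le C_\kappa p^{-2},\qquad0<p\le1 .
\end{equation}

Multiply \eqref{eq:chaos} by $e^{-2\lambda t}$ and integrate in $t$. The $n$-th
term becomes an integral over $(s_0,\dots,s_n)\in(0,\infty)^{n+1}$. Rescaling each
variable by $\lambda$ and applying Parseval's identity in each, we obtain
\[
 \tn{(v,g)}^2=\sum_\alpha(y_\alpha,g)^2,\qquad
 y_\alpha=\lambda^{-(n+1)/2}F_{j_n,i_n}L_{k_n}\cdots L_{k_1}F_{j_0,i_0}u_0,
\]
where $\alpha$ runs over all choices of $n$ and of the indices.

Take $p=1/(r+1/2)$ and $C_0=5C_\kappa$. Then
$\lambda^{p/2}\ge\bar\beta^pC_0mr^2\ge2m\bar\beta^pC_\kappa p^{-2}$, and
\eqref{eq:lp} gives
\[
 \sum_\alpha\|y_\alpha\|^p
 \le\|u_0\|^p\sum_{n\ge0}(2m\bar\beta^p)^{-n-1}(m\bar\beta^p)^n\le\|u_0\|^p .
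\]
Arrange the vectors as $y_1,y_2,\dots$ in order of decreasing norm, so that
$\|y_{N+1}\|\le\|u_0\|(N+1)^{-1/p}$. Let $F$ be the span of $y_1,\dots,y_N$.
Summing over $g$ in an orthonormal basis of $F^\perp$ and using \eqref{eq:width},
we get
\[
 w_N^2\le\sum_{l>N}\|y_l\|^2\le\|y_{N+1}\|^{2-p}\|u_0\|^p
 \le\|u_0\|^2(N+1)^{-2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $r'\ge1$ and $\lambda=\lambda(r')$. Then $\lambda\ge\lambda_*$, and Theorem
\ref{thm:opt} with Lemmas \ref{lem:reg} and \ref{lem:width} gives
\begin{equation}\label{eq:master}
 \mathrm{err}_T\le e^{\lambda T}(\lambda R_{2\ell})^c
 \bigl(\sqrt{\Delta t}+N^{1/\ell}(N/2)^{-r'(1-2/\ell)}\bigr).
\end{equation}
Assertion (i) is the case $\ell=4$ and $r'=2r+1$.

For (ii), let $N$ be large and define $r'$ by $\lambda(r')=\log N$. Then
$4r'\log r'\sim\log\log N$, and hence
\[
 r'\log(N/2)=(1/4+o(1))\Lambda(N),
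\]
where the $o(1)$ depends only on $m$, $\bar\beta$ and $\kappa$. Also
$e^{\lambda T}\lambda^c\le N^{T+1}$ for large $N$, and $\log N=o(\Lambda(N))$. Since
$(1-2/\ell)/4>1/4-1/\ell$, the assertion follows from \eqref{eq:master}.
\end{proof}

\section{An extremal example}\label{sec:5}

We now show that the rate in Theorem \ref{thm:free}(ii) is sharp, already for
reversible signals and one sensor.

\begin{thm}\label{thm:lower}
Let $T>0$. For each large $N$ there is an equation that satisfies Assumption
\ref{as:sec} with $m=\bar\beta=\kappa=1$ and has the following properties. The
measure $\mu$ is standard Gaussian, $G$ is diagonal, and $u_0$ is a probability
density with respect to $\mu$, bounded by $2$. As $N\to\infty$, we have
$d=O(\log N)$, $\log R_j=o(\Lambda(N))$ for every fixed $j$, and
\[
 \inf_{\dim F\le N}\bigl(\E\dist(u(T),F)^2\bigr)^{1/2}
 \ge e^{-(1/4+o(1))\Lambda(N)} .
\]
\end{thm}

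Thus $1/4$ cannot be increased, even at the price of an arbitrary polynomial factor
in $R_j$. The bound applies to any method whose output at time $T$ lies in an
$N$-dimensional space that is independent of $W$. It does not apply to methods that
adapt this space to the observations.

We construct a finite spin system whose $n$-th chaos kernel contains a product of
$n$ exponentials with independently chosen rates, and we then imitate it by a
diffusion. In this section, $C$ denotes constants that depend only on $T$. The
rates are spaced geometrically, as in Newman \cite{New}.

\begin{lem}\label{lem:exp}
Let $\omega(s)=e^{-2s}\sinh s$, and let $\zeta_i=e^{q+i/q}$ for $i=1,\dots,q^2$.
For every sufficiently large integer $q$,
\[
 \int_0^{T/2}\Bigl(\sum_i\phi_ie^{-\zeta_is}\Bigr)^2\omega(s)^2ds
 \ge e^{-Cq}|\phi|^2,\qquad\phi\in\R^{q^2}.
\]
\end{lem}

\begin{proof}
By Cauchy's determinant formula, the squared distance in $L^2(0,\infty)$ from
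$e^{-\zeta_is}$ to the span of the other exponentials is
\[
 \frac1{2\zeta_i}\prod_{l\ne i}\Bigl(\frac{\zeta_i-\zeta_l}{\zeta_i+\zeta_l}\Bigr)^2
 \ge\frac{e^{-2q}}2\prod_{l\ge1}\tanh^4\frac l{2q}
 \ge\frac{e^{-2q}}2\exp\Bigl(-8q\int_0^\infty\log\coth y\,dy\Bigr),
\]
and the last integral is finite. Hence $f(s)=\sum_i\phi_ie^{-\zeta_is}$ satisfies
$\int_0^\infty f^2ds\ge e^{-C_1q}|\phi|^2$ with an absolute constant $C_1$.

On the other hand, $f(s)^2\le q^2|\phi|^2\exp(-2e^qs)$. For large $q$, the intervals
$(0,e^{-(C_1+1)q})$ and $(T/2,\infty)$ therefore carry at most half of
$\int_0^\infty f^2ds$. On the remaining interval, $\omega\ge e^{-Cq}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q$ be the largest power of two not exceeding $\log\log N/\log\log\log N$, and
let $n$ be the smallest integer with $q^{2n}>N$. Then
\begin{equation}\label{eq:nq}
 n\log n=(1/2+o(1))\Lambda(N),\qquad qn=o(\Lambda(N)).
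\end{equation}

\emph{Step 1: a spin system.}
We work on $\{-1,1\}^d$ with the uniform probability measure and a generator
$\mathsf L=\sum_i\mathsf r_i\nabla_i$. Here $\nabla_if$ is the change of $f$ when
spin $i$ is flipped, and the rate $\mathsf r_i\ge0$ does not depend on spin $i$.
Then $\mathsf L$ is symmetric and $e^{s\mathsf L}$ is a contraction. There are
three kinds of spins.
\begin{enumerate}[\rm(i)]
\item For each $j=1,\dots,n$, a group of $2\log_2q$ spins with rate zero encodes a
number $z_j\in\{\zeta_1,\dots,\zeta_{q^2}\}$. We put $z_0=0$ and
$z=(z_1,\dots,z_n)$.
\item For $j=0,\dots,n$, a spin $\tau_j$ has rate $nz_j/2$.
\item For $j=-1,\dots,n+1$, there are two spins $\xi_j$ and $\xi_j'$. Put
$p_j=\xi_j\xi_j'$, $p_{-2}=1$ and $p_{n+2}=-1$. Each of $\xi_j$ and $\xi_j'$ has
rate $n/2$ if $p_{j-1}=1$ and $p_{j+1}=-1$, and rate zero otherwise.
\end{enumerate}
Thus $d=O(n\log q)=O(\log N)$, and all rates are at most $ne^{2q}$.

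Let $\pi_j$ be the indicator of the event that $p_l=1$ for all $l<j$ and $p_l=-1$
for all $l\ge j$. For $j=0,\dots,n$ define
\[
 \chi_j=\xi_{j-1}\xi_{j+1}\tau_j,\qquad f_j^-=\chi_j\pi_j,\qquad
 f_j^+=\chi_j\pi_{j+1}.
\]
The functions $f_j^\pm$ are pairwise orthogonal, have squared norm $2^{-n-3}$, and
do not depend on $z$.

On the support of $\pi_j$, the only pairs $(\xi_l,\xi_l')$ with positive rate are
those with $l=j-1$ and $l=j$. Flipping either $\xi_j$ or $\xi_j'$ turns $f_j^-$
into $f_j^+$. Flipping $\xi_{j-1}$ and flipping $\xi_{j-1}'$ turn $f_j^-$ into two
functions whose sum is zero, because $\chi_j$ contains $\xi_{j-1}$. The same
reasoning applies to $f_j^+$ with the pairs $j$ and $j+1$. Hence
\begin{equation}\label{eq:block}
 \mathsf Lf_j^\pm=nf_j^\mp-n(2+z_j)f_j^\pm .
\end{equation}
Functions of $z$ commute with $\mathsf L$, so the coefficient of $f_j^+$ in
$e^{s\mathsf L}f_j^-$ is $e^{-nz_js}\omega(ns)$.

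As the sensor and the initial density we take
\[
 \mathsf b=\sum_{j=1}^n\chi_{j-1}\chi_j\pi_j,\qquad\mathsf u=1+f_0^- .
\]
Then $|\mathsf b|\le1$. Multiplication by $\mathsf b$ interchanges $f_{j-1}^+$ and
$f_j^-$ for $j=1,\dots,n$, and it annihilates $f_0^-$ and $f_n^+$.

For $s\in\mathcal C:=[0,T/(2n)]^n$ and $s_0=T-\sum_{j\ge1}s_j$, put
\[
 \mathsf h(s)=e^{s_n\mathsf L}\mathsf b\cdots e^{s_1\mathsf L}\mathsf b\,
 e^{s_0\mathsf L}\mathsf u .
\]
Let $\mathcal V$ be the space of all functions $\phi(z)f_n^+$; it has dimension
$q^{2n}$. The contribution of the constant $1$ to $\mathsf h(s)$ is even under the
simultaneous flip of all $\tau_j$, so it is orthogonal to $\mathcal V$. Starting
from $f_0^-$, one reaches $f_n^+$ only if each of the $n$ multiplications by
$\mathsf b$ raises the index. The projection of $\mathsf h(s)$ onto $\mathcal V$ is
therefore
\[
 f_n^+\,\omega(ns_0)\prod_{j=1}^ne^{-nz_js_j}\omega(ns_j).
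\]
Since $s_0\in[T/2,T]$, we have $\omega(ns_0)\ge e^{-Cn}$. The Gram matrix in
$L^2(\mathcal C)$ of the remaining products, indexed by $z$, is $n^{-n}$ times the
$n$-th Kronecker power of the Gram matrix in Lemma \ref{lem:exp}. The normalizing
factors $2^{-n-3}$ and $q^{-2n}$ are at least $e^{-Cqn}$. Consequently,
\begin{equation}\label{eq:spinlower}
 \int_{\mathcal C}(\mathsf h(s),g)^2ds\ge n^{-n}e^{-Cqn}\|g\|^2,\qquad
 g\in\mathcal V .
\end{equation}

\emph{Step 2: a diffusion.}
Fix a smooth, odd, nondecreasing function that equals one on $[1,\infty)$. For
$0<\epsilon<1$, let $\theta(y)$ be its value at $y/\epsilon$, and put
\[
 \psi(y)=\theta(y)+\epsilon y,\qquad
 \mathsf g(y)=\frac{2e^{y^2/2}}{\psi'(y)}\int_y^\infty\psi(t)e^{-t^2/2}dt .
\]
Then
\begin{equation}\label{eq:eig}
 e^{y^2/2}\bigl(e^{-y^2/2}\mathsf g\psi'\bigr)'=-2\psi .
\end{equation}
The function $\mathsf g$ is even, and for $y\ge0$,
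\[
 \mathsf g(y)=\frac2{\psi'(y)}
 \Bigl(\epsilon+\int_0^\infty\theta(y+t)e^{-yt-t^2/2}dt\Bigr).
\]
Since $\epsilon\le\psi'\le C/\epsilon$, the functions $\mathsf g$, $1/\mathsf g$
and each derivative of $\mathsf g$ are bounded by polynomials in $1/\epsilon$.

For a function $f$ on $\{-1,1\}^d$ with multi-affine extension $\hat f$, define
\[
 f^\theta(x)=\hat f(\theta(x_1),\dots,\theta(x_d)),\qquad
 f^\psi(x)=\hat f(\psi(x_1),\dots,\psi(x_d)),
\]
and $\iota f(x)=f(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$. Let $\mu$ be
standard Gaussian. Then $\iota$ is an isometry into $H^0$. The function $f^\theta$
has the same mean as $f$ and takes values between $\min f$ and $\max f$. Our
equation is given by
\[
 G=\operatorname{diag}\bigl((\mathsf r_i^\theta(x)+\epsilon)\,\mathsf g(x_i)\bigr),
 \qquad\beta=\mathsf b^\theta,\qquad u_0=\mathsf u^\theta .
\]
It satisfies Assumption \ref{as:sec} with $m=\bar\beta=\kappa=1$, and each $R_j$ is
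bounded by a polynomial in $d$, $ne^{2q}$ and $1/\epsilon$.

The function $\mathsf r_i^\theta$ does not depend on $x_i$, and $\nabla_i$
multiplies each monomial that contains spin $i$ by $-2$. So \eqref{eq:eig} gives
\begin{equation}\label{eq:inter}
 L_0f^\psi=\sum_i(\mathsf r_i^\theta+\epsilon)(\nabla_if)^\psi .
\end{equation}
We have $f^\theta=\iota f$ outside the set $\{\min_i|x_i|<\epsilon\}$, whose measure
is at most $d\epsilon$. Also $\max|f|\le2^{d/2}\|f\|$, and expansion in monomials
gives $\|f^\psi-f^\theta\|\le4^d\epsilon\|f\|$. For any functions $f$ and
$\mathsf a$ of the spins, it follows that
\[
 \|f^\psi-\iota f\|\le C^d\sqrt\epsilon\,\|f\|,\qquad
 \|\mathsf a^\theta f^\psi-(\mathsf af)^\psi\|
 \le C^d\sqrt\epsilon\,\max|\mathsf a|\,\|f\| .
\]
Together with \eqref{eq:inter} and $d\le Cqn$, this yields
\[
 \|L_0f^\psi-(\mathsf Lf)^\psi\|+\|\beta f^\psi-(\mathsf bf)^\psi\|
 \le e^{Cqn}\sqrt\epsilon\,\|f\| .
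\]
As $f^\psi\in H^2$, Duhamel's formula gives
$\|S_sf^\psi-(e^{s\mathsf L}f)^\psi\|\le se^{Cqn}\sqrt\epsilon\,\|f\|$.

Put $h(s)=S_{s_n}\beta\cdots S_{s_1}\beta S_{s_0}u_0$. All the operators in $h(s)$
and $\mathsf h(s)$ are contractions, so replacing them one at a time gives
\begin{equation}\label{eq:close}
 \|h(s)-\iota\mathsf h(s)\|\le e^{Cqn}\sqrt\epsilon,\qquad s\in\mathcal C .
\end{equation}

\emph{Step 3: conclusion.}
The cube $\mathcal C$ has volume $(T/2)^nn^{-n}$. Choose $\epsilon=e^{-C_2qn}$ with
$C_2$ large enough, depending only on $T$. Then \eqref{eq:spinlower},
\eqref{eq:close} and the triangle inequality give
\[
 \int_{\mathcal C}(h(s),g)^2ds\ge n^{-n}e^{-Cqn}\|g\|^2,\qquad
 g\in\iota\mathcal V .
\]
Moreover, $\log R_j=O(qn)=o(\Lambda(N))$ for every fixed $j$.

If $\dim F\le N<q^{2n}$, then $\iota\mathcal V$ contains a unit vector $g$
orthogonal to $F$. Keeping only the $n$-th term of \eqref{eq:chaos}, we obtain
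\[
 \E\dist(u(T),F)^2\ge\E(u(T),g)^2\ge\int_{\mathcal C}(h(s),g)^2ds
 \ge n^{-n}e^{-Cqn}.
\]
The theorem now follows from \eqref{eq:nq}.
\end{proof}

\end{document}
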